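# Solvability and Complexity of the Coupled Riccati Equations for Control with Asymmetric Partial Information Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the coupled forward and backward Riccati equations of Liang, Qi, Zhang and Xie for LQG control by two controllers, where controller 1 (C1) receives the measurements of controller 2 (C2) but not conversely. Their design presupposes that the equations have a solution and that an iteration finds it. We ask whether either is true.

Let the running weights and the covariances be positive definite, and let C1 measure the whole state in noise. We prove that the equations, with the gain equation written without an inverse, have a solution on every finite horizon. They have a stabilizing steady-state solution whenever C1 can stabilize the plant. The inverse exists whenever the state matrix is invertible, and neither hypothesis on C1 can be omitted.

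Solving the finite-horizon equations to a tolerance given in binary is PPAD-complete, and approximating a stabilizing steady-state solution is PPAD-hard. Finally, there are scalar plants on which every stabilizing solution costs arbitrarily many times more than a static linear controller.

## I. Introduction

In a networked control system, several controllers act on one plant with different information. A design method for such a system usually ends in a set of matrix equations, and it is usable only if those equations can be solved.

In the centralized configuration, the control and filtering Riccati equations are independent and both are well understood. In the decentralized configuration, linear controllers need not be optimal [2], although they are optimal for partially nested information [3]. For the partially nested two-player problem, the control and filtering equations are coupled, but the coupling reduces to linear equations [4], [5]. Structural results for linear strategies under more general sharing are given in [6].

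Liang, Qi, Zhang and Xie [1] consider a configuration that is not partially nested. C2 shares its measurements with C1, while the input of C1 affects those measurements and is unknown to C2. The maximum principle leads to a nonsymmetric backward Riccati equation and a forward Riccati equation, each containing the gain of the other. The authors note that the pair cannot be solved recursively [1, Remark 5]. They propose to iterate both equations forward, and they assume that the iteration converges.

Related couplings appear in recent work on games with asymmetric information [7], [8], with different recursions. A stable steady state is assumed in [9] for delayed sharing, and general existence is left open in [10] for signaling equilibria. The closest economic models have a less informed agent who filters endogenous indicators [11], [12]. To our knowledge, no existence theorem or complexity result is known for the equations of [1].

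The contributions of this paper are as follows. They concern positive definite data, a sensor matrix $H^1$ of full column rank, and the inverse-free form of the equations.

(i) A solution exists on every finite horizon. A stabilizing steady-state solution exists if $(A,B^1)$ is stabilizable. No weak-coupling condition is needed. For invertible $A$, these solutions satisfy the equations exactly as printed in [1].

(ii) Solving the finite-horizon equations to a tolerance given in binary is PPAD-complete, and approximating a stabilizing steady-state solution is PPAD-hard. A polynomial-time method for either task would therefore find Nash equilibria of bimatrix games in polynomial time [14]. We also give an explicit plant on which the iteration of [1] never converges.

(iii) A solution is optimal when the information of C2 is held fixed. In the actual control problem, its cost can exceed that of a static linear controller by an arbitrarily large factor.

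Topological degree was applied earlier to the coupled Riccati equations of reduced-order control [13]. Here the bound that makes it applicable comes from the optimality property in (iii). The complexity results use the threshold games of [15] and a membership criterion from [16].

*Notation:* A prime denotes transposition and $\|\cdot\|$ is the Frobenius norm. $X>0$ means that $X$ is symmetric positive definite. A matrix is *stable* if its spectral radius is below one. The coordinate vectors are $\mathbf e_j$. Superscripts 1 and 2 on matrices and signals are labels, not powers.

## II. Problem Formulation and Preliminaries

Consider the system
$$
x_{k+1}=Ax_k+B^1u^1_k+B^2u^2_k+\omega_k,\qquad y^i_k=H^ix_k+v^i_k,\quad i=1,2. \tag{1}
$$
The variables $x_0,\omega_k,v_k^1,v_k^2$ are independent Gaussians with covariances $\Sigma,Q_\omega,Q_{v^1},Q_{v^2}$. We take them centered, since the mean of $x_0$ does not enter the Riccati equations. C1 knows both measurement histories, and C2 knows only that of $y^2$.

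Let $u_k$ stack the two inputs, and put $B=[B^1\ B^2]$ and $R=\operatorname{diag}(R^1,R^2)$. The cost is
$$
J_N(u)=\mathbb E\Big[\sum_{k=0}^N(x_k'Qx_k+u_k'Ru_k)+x_{N+1}'\Theta x_{N+1}\Big]. \tag{2}
$$
In steady state, $J$ denotes the expected cost per step.

**Assumption 1.** The matrices $Q,R^1,R^2,\Sigma,Q_\omega,Q_{v^1},Q_{v^2}$ are positive definite, $\Theta\ge0$, and $H^1$ has full column rank.

The noise of sensor 1 may be arbitrarily large, and $H^2$ is arbitrary. The numerical example of [1] is of this type.

Two ingredients of the design are classical. The first is the regulator
$$
RK_k=B'P_{k+1}(A-BK_k),\quad P_k=Q+A'P_{k+1}(A-BK_k),\quad P_{N+1}=\Theta. \tag{3}
$$
The second is the Kalman filter of C1, which uses both sensors. Its prediction covariance, filtering covariance and gain are $\Sigma^1_k$, $\tilde\Sigma^1_k$ and $G^1_k$, with $\Sigma^1_0=\Sigma$.

The coupled unknowns are a covariance $\Sigma^2_k$, a square matrix $S_k$ and a gain $\Gamma_k$. Define
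$$
\begin{aligned}
\bar A_k&=A-B^1\Gamma_k, & G_k&=\Sigma^2_kH^{2\prime}(H^2\Sigma^2_kH^{2\prime}+Q_{v^2})^{-1},\\
T_k&=I-G_kH^2, & D_k&=T_k\Sigma^2_kT_k'+G_kQ_{v^2}G_k'-\tilde\Sigma^1_k,\\
\Phi_k&=P_kG_kH^2+S_kT_k, & \Lambda_k&=R^1+B^{1\prime}\Phi_{k+1}B^1,\qquad L_k=B^{1\prime}\Phi_{k+1}A .
\end{aligned} \tag{4}
$$
The equations of [1] are
$$
\Sigma^2_{k+1}=\bar A_kD_k\bar A_k'+\Sigma^1_{k+1},\qquad \Sigma^2_0=\Sigma, \tag{5}
$$
$$
S_k=Q+A'\Phi_{k+1}\bar A_k,\qquad S_{N+1}=\Theta, \tag{6}
$$
$$
0=\mathcal E_k:=\Lambda_k\Gamma_k-L_k=R^1\Gamma_k-B^{1\prime}\Phi_{k+1}\bar A_k . \tag{7}
$$
With $\hat x^i_k$ the filtered estimate of controller $i$, the associated control law is
$$
u_k=-K_k\hat x^2_k-\begin{bmatrix}\Gamma_k\\0\end{bmatrix}d_k,\qquad d_k=\hat x^1_k-\hat x^2_k. \tag{8}
$$

Arbitrary gains $\Gamma_0,\dots,\Gamma_N$ determine $\Sigma^2_k$ by (5), then $S_k$ by (6), and hence the residuals $\mathcal E_k$.

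The *algebraic equations* are (4)–(7) without time indices or boundary conditions. In them, $P$ and $\Sigma^1$ are the stabilizing solutions of their classical Riccati equations. A solution $(S,\Gamma,\Sigma^2)$ is *stabilizing* if $\Sigma^2>0$ and $T\bar A$ is stable.

**Remark 1.** In [1], $\Lambda_k$ is assumed invertible and (7) is written as $\Gamma_k=\Lambda_k^{-1}L_k$. Lemma 1 shows that the two forms agree for invertible $A$. Example 1 shows that the inverse-free form is needed in general.

**Problem 1.** Determine when (5)–(7) have a solution, how hard it is to compute one, and what the resulting controller (8) achieves.

## III. Solvability and Complexity

We first bound $D_k$ from below. Put $\Pi^i=H^{i\prime}Q_{v^i}^{-1}H^i$ and
$$
W_k=\big((\Sigma^1_k)^{-1}+\Pi^2\big)^{-1}-\big((\Sigma^1_k)^{-1}+\Pi^1+\Pi^2\big)^{-1}.
$$
This matrix does not depend on the gains. Under Assumption 1 we have $\Pi^1>0$, so $W_k>0$.

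**Lemma 1.** Let Assumption 1 hold.

(a) For arbitrary gains, $D_k\ge W_k$. Every stabilizing solution has $D\ge W$.

(b) If $A$ is invertible, then $\mathcal E_k=0$ implies that $\Lambda_k$ is invertible. The same holds in steady state.

*Proof:* By (4) and (5), $D_0=W_0$ and
$$
D_k=T_k\bar A_{k-1}D_{k-1}\bar A_{k-1}'T_k'+\bar W_k,\qquad 
\bar W_k=T_k\Sigma^1_kT_k'+G_kQ_{v^2}G_k'-\tilde\Sigma^1_k. \tag{9}
$$
As a function of $G_k$, the matrix $\bar W_k$ is minimized by the Kalman gain of sensor 2 for the prior covariance $\Sigma^1_k$. The minimum is $W_k$. Part (a) follows by induction, or by summing (9) in steady state.

If $\mathcal E_k=0$, then $A=(I+B^1(R^1)^{-1}B^{1\prime}\Phi_{k+1})\bar A_k$. Hence $\det R^1\det A=\det\Lambda_k\det\bar A_k$, which proves (b). ∎

Next we identify what the equations optimize. Fix the closed loop (8). Let $\mathcal F_k$ and $\mathcal G_k$ be the $\sigma$-fields generated up to time $k$ by the innovations of C1 and C2 *in this closed loop*.

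**Lemma 2.** Let Assumption 1 hold.

(a) Let $u$ be given by (8) with arbitrary gains. For all square-integrable inputs $u^{\circ1},u^{\circ2}$ adapted to $\mathcal F_k,\mathcal G_k$ respectively,
$$
J_N(u^\circ)\ge J_N(u)-2\sum_{k=0}^N\mathbb E\big[(u_k^{\circ1}-u^1_k)'\mathcal E_kd_k\big]. \tag{10}
$$
Moreover, $d_k$ has covariance $D_k$ and is independent of $\mathcal G_k$.

(b) Let $(A,B^1)$ be stabilizable. Let $J^\circ$ be the optimal steady-state cost when C1 acts alone with both sensors. Every stabilizing solution gives a stable closed loop, and
$$
\operatorname{tr}[(Q+\Gamma'R^1\Gamma)D]\le J\le J^\circ .
$$

*Proof:* Let $e_k=(e^1_k,e^2_k)$ be the innovation of C1. It is white and does not depend on the controls. The innovation of C2 is $\nu_{k+1}=H^2\bar A_kd_k+e^2_{k+1}$, and
$$
\begin{aligned}
\hat x^2_{k+1}&=(A-BK_k)\hat x^2_k+G_{k+1}\nu_{k+1},\\
d_{k+1}&=T_{k+1}\bar A_kd_k+G^1_{k+1}e_{k+1}-G_{k+1}e^2_{k+1}.
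\end{aligned} \tag{11}
$$
In case (a), start from $d_{-1}=\hat x^2_{-1}=0$. In case (b), the recursion is stable, and we take its stationary solution.

Let $\tilde x_k$ be the prediction error of C1. Then $\tilde x_k-G_ke^2_k$ is the orthogonal sum of $\tilde x_k-G^1_ke_k$ and $G^1_ke_k-G_ke^2_k$. The last vector therefore has covariance $\bar W_k$, and (9) gives $\operatorname{Cov}d_k=D_k$. Furthermore,
$$
\mathbb E[d_k\nu_k']=\Sigma^2_kH^{2\prime}-G_k(H^2\Sigma^2_kH^{2\prime}+Q_{v^2})=0 .
$$
By (11), $d_k$ is then orthogonal to every $\nu_j$ with $j\le k$. Since all variables are Gaussian, it is independent of $\mathcal G_k$.

Following [1], set $\lambda_{k-1}=P_k\hat x^2_k+S_kd_k$. From (11),
$$
\mathbb E[\lambda_k|\mathcal F_k]=P_{k+1}(A-BK_k)\hat x^2_k+\Phi_{k+1}\bar A_kd_k .
$$
Together with (3), (6) and the definition of $\mathcal E_k$, this gives
$$
\begin{aligned}
\lambda_{k-1}&=\mathbb E[Qx_k+A'\lambda_k|\mathcal F_k],\\
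R^1u^1_k+B^{1\prime}\mathbb E[\lambda_k|\mathcal F_k]&=-\mathcal E_kd_k,\\
R^2u^2_k+B^{2\prime}\mathbb E[\lambda_k|\mathcal G_k]&=0 .
\end{aligned}
$$
Let $\delta u=u^\circ-u$. The corresponding state difference $\delta x_k$ is $\mathcal F_k$-measurable and obeys $\delta x_{k+1}=A\,\delta x_k+B\,\delta u_k$. Hence
$$
\mathbb E[\lambda_{k-1}'\delta x_k]-\mathbb E[\lambda_k'\delta x_{k+1}]
=\mathbb E[x_k'Q\,\delta x_k+u_k'R\,\delta u_k+\delta u_k^{1\prime}\mathcal E_kd_k]. \tag{12}
$$
Sum (12) over $k$, using $\delta x_0=0$ and $\lambda_N=\Theta\hat x^1_{N+1}$. This identifies the term of $J_N(u^\circ)-J_N(u)$ that is linear in $\delta u$. The quadratic term is nonnegative, so (10) follows.

For (b), let $K^\circ$ be the regulator gain for $(A,B^1,Q,R^1)$. Compare with the stationary loop
$$
u^{\circ1}_k=-K^\circ\hat x^\circ_k,\qquad u^{\circ2}_k=0,\qquad 
\hat x^\circ_{k+1}=(A-B^1K^\circ)\hat x^\circ_k+G^1e_{k+1},
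$$
whose cost is $J^\circ$. Here $\delta x_k=\hat x^\circ_k-\hat x^1_k$. The left side of (12) vanishes by joint stationarity, and $\mathcal E=0$. Thus $J^\circ\ge J$. The lower bound on $J$ holds because $\hat x^2_k$, $d_k$ and $x_k-\hat x^1_k$ are mutually orthogonal. ∎

We can now state the existence result.

**Theorem 1.** Let Assumption 1 hold.

(i) For every $N$, equations (5)–(7) have a solution.

(ii) If $(A,B^1)$ is stabilizable, the algebraic equations have a stabilizing solution.

If $A$ is invertible, then $\Lambda_k$ in (i) and $\Lambda$ in (ii) are invertible at every solution.

*Proof:* See Appendix A. ∎

To study computation, we introduce a family of *layered plants*. Choose $E\in\mathbb R^{l\times n}$ and $C=[C_0\ C_1]\in\mathbb R^{q\times l}$, with $C_0$ square and invertible. Choose a diagonal $l\times l$ matrix $\Xi$ whose first $q$ diagonal entries vanish, and put $\Delta=\Xi\Xi$. The state is $x=(\xi,\eta,\zeta)\in\mathbb R^n\times\mathbb R^l\times\mathbb R^l$, and
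$$
\begin{aligned}
\xi_{k+1}&=\omega^\xi_k, & y^1_k&=x_k+v^1_k,\\
\eta_{k+1}&=E\xi_k+u^1_k+\omega^\eta_k, & y^2_k&=C\eta_k+v^2_k,\\
\zeta_{k+1}&=\Xi\eta_k+u^2_k+\omega^\zeta_k .
\end{aligned} \tag{13}
$$
The weights are $Q=\Theta=\operatorname{diag}(I,I,2I)$, $R^1=I$ and $R^2=2I$.

To specify the noise, put
$$
U=\begin{bmatrix}C_0&C_1\\0&I\end{bmatrix},\qquad \Omega=\tfrac12(U'U)^{-1},\qquad \kappa=\frac1{4\|U\|^2\|E\|^2},
$$
where $E\neq0$. Then $C\Omega C'=\frac12I$, $\Delta\Omega C'=0$ and $\Omega>\kappa EE'$. Take
$$
\Sigma=Q_\omega=\operatorname{diag}\big((1+\kappa)I,\ \Omega-\kappa EE',\ I\big),\qquad Q_{v^1}=\kappa(1+\kappa)I,\qquad Q_{v^2}=\tfrac12I .
$$
Assumption 1 holds, and $A$ is nilpotent. Both parts of Theorem 1 therefore apply.

**Lemma 3.** For a layered plant, consider either a stabilizing solution, or $N=1$ with arbitrary gains. In the second case, let $\Gamma,D,\Lambda,L,\mathcal E$ refer to time 0 and $\Sigma^2$ to time 1.

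One can write $D=ZZ'$ with the first $n$ rows of $Z$ equal to $\iota=[I\ 0]$. With $M=E\iota-\Gamma Z$ and $Y=CM$, we have $H^2\Sigma^2H^{2\prime}=YY'+\frac12I$ and
$$
\Lambda=2I+2\Delta-\Delta MY'(I+YY')^{-1}C,\qquad L=[(\Lambda-I)E\ \ 0\ \ 0], \tag{14}
$$
$$
\Lambda M=(2I+\Delta)M+\Delta M(I+Y'Y)^{-1}=E\iota-\mathcal EZ. \tag{15}
$$

*Proof:* In both prediction covariances, $\xi$ has covariance $(1+\kappa)I$ and is uncorrelated with the other blocks. Sensor 1 reduces this covariance to $\kappa I$, while sensor 2 leaves it unchanged. Hence $D_{\xi\xi}=I$, and a Cholesky factor serves as $Z$.

The next prediction covariances have $\eta$-blocks $\Omega$ for C1 and $MM'+\Omega$ for C2. The innovation covariance of C2 is therefore $I+YY'$, and the $\eta$-rows of its gain satisfy
$$
\Delta G_\eta=\Delta MY'(I+YY')^{-1}.
$$

The $\zeta$-columns of $A$ vanish. Thus the $\zeta$-rows of $P$, $S$ and $\Phi$ equal $[0\ \ 0\ \ 2I]$ at every time. One step of (3) and (6) then gives the $\eta$-rows $[0\ \ I+\Delta\ \ 0]$ for $P$ and $[0\ \ I+2\Delta\ \ 0]$ for $S$. The $\eta$-rows of $\Phi=S-(S-P)GH^2$ are therefore
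$$
[0\ \ \ I+2\Delta-\Delta G_\eta C\ \ \ 0].
$$
This proves (14). For (15), multiply $\mathcal E=\Lambda\Gamma-L$ by $Z$ and use $Y'(I+YY')^{-1}Y=I-(I+Y'Y)^{-1}$. ∎

Equation (15) can encode a general fixed-point problem in the eigenvalues of $YY'$. In the next theorem, the data and the tolerance are rationals written in binary, and $N$ is written in unary.

**Theorem 2.** Consider data satisfying Assumption 1 and a tolerance $\mathrm{tol}>0$.

(i) Finding rational gains $\Gamma_0,\dots,\Gamma_N$ with $\|\mathcal E_k\|\le\mathrm{tol}$ for all $k$ is PPAD-complete.

(ii) For stabilizable $(A,B^1)$, finding a matrix within $\mathrm{tol}$ of the component $\Sigma^2$ of some stabilizing solution is PPAD-hard.

Both hardness statements hold for plants with $A$ nilpotent, $H^1=I$, and $\Lambda$ invertible at every exact solution under consideration. In (i), the horizon $N=1$ suffices.

*Proof:* See Appendix B. ∎

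**Remark 2.** The hard instances have polynomial bit length, but their entries may be exponentially large and their tolerances exponentially small. Theorem 2 does not exclude efficient methods for well-conditioned data.

By Lemma 2, a solution is optimal against all inputs adapted to the fields $\mathcal F_k,\mathcal G_k$ that it generates. In this sense it is a rational expectations equilibrium, as in [11], [12]. In the actual problem, C1 can also change $\mathcal G_k$. Ignoring this can be arbitrarily expensive.

**Theorem 3.** Fix a scalar $A=a$ with $|a|>1$. Let $Q_{v^2}=\sigma$ and $R^1=\sigma^{3/2}$, and let all other data equal 1. There is $c>0$, depending only on $a$, such that for all large $\sigma$ every stabilizing solution has
$$
J\ge c\,\sigma^{3/2}.
$$
The static controller $u^1_k=0$, $u^2_k=-ay^2_k$ has cost $O(\sigma)$.

*Proof:* See Appendix C. ∎

**Remark 3.** Thus the equations do not characterize the optimal controller, even within the linear class. For a fixed scalar $|a|<1$ the loss is bounded. Indeed, Lemma 2 gives $J\le J^\circ\le QQ_\omega/(1-a^2)$, while every controller costs at least $QQ_\omega$ per step.

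## IV. Numerical Examples

All calculations in this section are exact.

**Example 1 (the forward iteration fails).** Take the layered plant with
$$
\Xi=\operatorname{diag}(0,0,1),\qquad C=\begin{bmatrix}1&0&1\\0&1&0\end{bmatrix},\qquad E=(-22,\ 2,\ s)' .
$$
By (14), the first two rows of $\Lambda$ are $[2I\ \ 0]$. At a solution with $\Lambda$ invertible, $\Gamma$ acts only on $\xi$. Then $M$ has the single nonzero column $\Lambda^{-1}E=(-11,\,1,\,11+w)'$ for some $w$. Equations (14) and (15) become
$$
\Lambda_{33}=\frac{(w-1)(3w-8)}{w^2+2},\qquad c_s(w):=(w+11)(3w^2+7)-s(w^2+2)=0 .
$$
For $s=40$ we have $c_s(w)=(w-1)(3w^2-4w+3)$. Its only real root makes $\Lambda$ singular. Hence every stabilizing solution has singular $\Lambda$.

The iteration of [1] starts from $P_0=S_0=\delta I$ with $\delta>0$. It forms $\Gamma_k=\Lambda_k^{-1}L_k$ from $\Phi_k$ and runs (3), (5) and (6) forward. From $k=2$ on, the computation in Lemma 3 applies. It gives $\Lambda_k^{-1}E=(-11,\,1,\,11+w_k)'$, and $\Lambda_{k+1}$ is (14) evaluated at this column. Therefore, as long as the iteration is defined,
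$$
w_{k+1}=w_k-\frac{c_s(w_k)}{(w_k-1)(3w_k-8)}. \tag{16}
$$
One entry of $\Sigma^2_{k+1}$ equals $w_k$ plus a constant, so convergence of the iteration requires convergence of $w_k$.

For $s=40$, (16) reads
$$
w_{k+1}=\frac{4w_k+3}{8-3w_k}.
$$
This map has no real fixed point. The iteration converges for no choice of $\delta$ or of the initial covariance.

The failure is not confined to singular $\Lambda$. For $s\ne40$ close to 40, the polynomial $c_s$ has a single real root $w_s\ne1$, and $\Lambda$ is invertible there. Any limit of (16) must equal $w_s$. The derivative of the map at that point is
$$
1-\frac{\partial_wc_s(w_s)}{(w_s-1)(3w_s-8)} .
$$
Its modulus tends to infinity as $s\to40$, because $w_s\to1$ and $\partial_wc_{40}(1)=2$. The root is thus repelling, and the iteration converges only if an iterate hits it exactly.

**Example 2 (the rank condition cannot be omitted).** In Example 1 with $s=40$, append a white scalar state of small variance $\kappa_1$ and unit weight. Let neither sensor measure it, and add it to the third coordinate of $\eta_{k+1}$. Subtract $\kappa_1\mathbf e_3\mathbf e_3'$ from the covariance of $\omega^\eta$. The plant is still nilpotent, and only the rank condition in Assumption 1 fails.

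Now $D\ge0$, and its new row and column vanish. Lemma 3 is unchanged, except that $L$ gains the column $(\Lambda-I)\mathbf e_3$. The equation $\Lambda\Gamma=L$ then puts $\mathbf e_3$ in the range of $\Lambda$. This forces $\Lambda_{33}\ne0$, so $\Lambda$ is invertible. The calculation in Example 1 now gives $w=1$ and $\Lambda_{33}=0$, a contradiction. There is no stabilizing solution, and no solution for $N=1$.

**Example 3 (stabilizability by C1 cannot be omitted).** Let
$$
A=\begin{bmatrix}2&0\\4&0\end{bmatrix},\quad B^1=\begin{bmatrix}0\\1\end{bmatrix},\quad B^2=\begin{bmatrix}1\\0\end{bmatrix},\quad H^1=I,\quad H^2=[1\ \ {-1}],
$$
with identity weights and covariances. Here $(A,B^2)$ is controllable and $(A,H^2)$ is observable, so C2 alone can stabilize the plant.

The second column of $A$ vanishes, so $P$, $S$ and $\Phi$ all have second row $[0\ \ 1]$. Hence $\Gamma=[2\ \ 0]$. For $z=(1,1)'$ we obtain $\bar Az=2z$ and $H^2z=0$. Thus $T\bar Az=2z$, and no solution is stabilizing. The gain of C1 hides the unstable mode from the only controller able to move it.

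## V. Conclusion

For positive definite data and a full-rank sensor at C1, the inverse-free coupled Riccati equations are solvable on every finite horizon. They have a stabilizing steady-state solution when C1 can stabilize the plant. Unless PPAD is solvable in polynomial time, no method solves all such instances to a tolerance given in binary in polynomial time. A stabilizing solution never does worse than C1 acting alone, but it can do arbitrarily worse than C2 acting alone.

Two questions remain open here: whether solutions exist for almost all data when $H^1$ is rank deficient, and whether the hardness persists for well-conditioned data.

## Appendix A: Proof of Theorem 1

*Part (i).* Regard $\Gamma=(\Gamma_0,\dots,\Gamma_N)$ as one vector, and define the continuous field
$$
V(\Gamma)=(\mathcal E_0D_0,\dots,\mathcal E_ND_N).
$$
Apply (10) with $u^\circ=0$. Since $d_k$ is orthogonal to $\hat x^2_k$, we obtain $2\langle\Gamma,V\rangle\ge J_N(u)-J_N(0)$. Also $J_N(u)\ge\sum_k\operatorname{tr}(\Gamma_k'R^1\Gamma_kD_k)$. By Lemma 1,
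$$
2\langle\Gamma,V(\Gamma)\rangle\ge c\|\Gamma\|^2-J_N(0),\qquad c=\lambda_{\min}(R^1)\min_k\lambda_{\min}(W_k)>0. \tag{17}
$$

Choose an integer $b>1$ with $c(b-1)^2>J_N(0)+2$. Let $\mathcal C$ be the cube of gains with entries in $[-b,b]$. Let $f(\Gamma)$ be the Euclidean projection of $\Gamma-V(\Gamma)$ onto $\mathcal C$.

Let $0\le\theta\le1$ satisfy $\theta\max_{\mathcal C}(\|f\|+\|V\|)\le1$. We claim that, for $\Gamma\in\mathcal C$,
$$
\|f(\Gamma)-\Gamma\|\le\theta\quad\Longrightarrow\quad\|V(\Gamma)\|\le\theta. \tag{18}
$$
Since $0\in\mathcal C$, the projection inequality gives $\langle V,f\rangle\le\langle\Gamma-f,f\rangle$. Hence
$$
\langle V,\Gamma\rangle\le\theta(\|f\|+\|V\|)\le1 .
$$
By (17), $\|\Gamma\|<b-1$. So $f$ is an interior point of $\mathcal C$ and $f=\Gamma-V$, which proves (18).

Brouwer's theorem and (18) with $\theta=0$ give a zero of $V$. Since $D_k>0$, every $\mathcal E_k$ vanishes there.

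*Part (ii).* Replace $H^2$ by $tH^2$, with $0\le t\le1$. Assumption 1 is preserved. The matrix $P$ is unchanged, while $\Sigma^1$, $W$ and $J^\circ$ depend continuously on $t$.

Let $\mathcal O$ be the relatively open set of all $(t,S,\Gamma,\Sigma^2)$ with $\Sigma^2>0$ and $F=T\bar A$ stable. The algebraic equations form a square continuous system on $\mathcal O$. We show that its zero set is compact.

By Lemmas 1 and 2, there are constants $c_1,c_2>0$, independent of $t$, such that every zero satisfies
$$
D\ge c_1I,\qquad FDF'\le D-c_1I,\qquad \operatorname{tr}[(Q+\Gamma'R^1\Gamma)D]\le c_2 .
$$
Thus $D$ and $\Gamma$ are bounded. So are $\Sigma^2$ and $G$, and moreover $\Sigma^2\ge Q_\omega$.

Since $D$ is bounded, $FDF'\le\varrho^2D$ for a uniform $\varrho<1$. Consequently $\|F^j\|\le c_3\varrho^j$, with $c_3$ uniform.

To bound $S$, let $A^\circ=A-B^1K^\circ$, which is stable. Substituting $A=A^\circ+B^1K^\circ$ for the left factor in (6) and using (7) gives
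$$
S=Q+K^{\circ\prime}R^1\Gamma+tA^{\circ\prime}PGH^2\bar A+A^{\circ\prime}SF .
$$
Iterating this identity expresses $S$ as a uniformly bounded geometric series.

The bounds $\Sigma^2\ge Q_\omega$ and $\|F^j\|\le c_3\varrho^j$ pass to limits. Every limit of zeros therefore lies in $\mathcal O$, and the zero set is compact. By homotopy invariance [17], the Brouwer degree of the system on the slice $\mathcal O_t$ does not depend on $t$.

At $t=0$ we have $G=0$, $T=I$ and $\Phi=S$. Equations (6) and (7) give
$$
S=Q+\Gamma'R^1\Gamma+\bar A'S\bar A,
$$
with $\bar A$ stable. Hence $S$ is symmetric, and it is the unique stabilizing solution of the classical Riccati equation for $(A,B^1,Q,R^1)$. This fixes $\Gamma$. Equation (9) is then a Lyapunov equation with a unique solution $D>0$, and $\Sigma^2=D+\tilde\Sigma^1$. So $\mathcal O_0$ contains exactly one zero.

This zero is nondegenerate. A vector in the kernel of the Jacobian satisfies
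$$
\Lambda\,\delta\Gamma=B^{1\prime}\delta S\,\bar A,\qquad 
\delta S=A'\delta S\,\bar A-\Gamma'\Lambda\,\delta\Gamma=\bar A'\delta S\,\bar A .
$$
Stability gives $\delta S=0$, and $\Lambda>0$ gives $\delta\Gamma=0$. Then $\delta\Sigma^2=\bar A\,\delta\Sigma^2\bar A'$, so $\delta\Sigma^2=0$.

The degree is therefore $\pm1$, and a zero exists at $t=1$. The last assertion of the theorem is Lemma 1(b). ∎

## Appendix B: Proof of Theorem 2

*Membership.* We use the following criterion [16, Proposition 2.2]. Consider self-maps of rational polytopes that can be evaluated in polynomial time at rational points and have Lipschitz constants at most $2^{\mathrm{poly}}$, where "poly" refers to the input length. Given a rational $\theta>0$, finding a point moved by at most $\theta$ is in PPAD.

Apply this to the map $f$ of Appendix A. The matrices $\Sigma^1_k$ are Schur complements in rational covariance matrices of polynomial size. Hence $W_k$, $J_N(0)$ and a suitable $b$ have polynomial bit length.

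By (11), $D_k$ is the conditional covariance of $z_k$ given $o_0,\dots,o_k$ in the system
$$
z_{k+1}=\bar A_kz_k+G^1_{k+1}e_{k+1},\qquad o_{k+1}=H^2\bar A_kz_k+e^2_{k+1},\qquad z_{-1}=0 .
$$
So $D_k$ is also such a Schur complement. Given the $G_k$, recursion (6) is affine in $S$. Thus $f$ can be evaluated in polynomial time.

On $\mathcal C$, all matrices in (4)–(7) are bounded by $2^{\mathrm{poly}}$. The only gain-dependent matrices that are inverted are bounded below by $Q_{v^2}$. The chain rule therefore gives a Lipschitz constant $2^{\mathrm{poly}}$. Finally, (18) with $\theta\le\mathrm{tol}\cdot\min_k\lambda_{\min}(W_k)$ turns an approximate fixed point into the required gains.

*Hardness.* A threshold game consists of a directed graph on $\{1,\dots,n\}$, with in-neighborhoods $\mathcal N_i$, and a threshold $\tau\in(0,1)$. An $\epsilon_0$-equilibrium is a vector $p\in[0,1]^n$ such that, for each $i$,
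$$
\sum_{j\in\mathcal N_i}p_j>\tau+\epsilon_0\ \Rightarrow\ p_i\le\epsilon_0,\qquad 
\sum_{j\in\mathcal N_i}p_j<\tau-\epsilon_0\ \Rightarrow\ p_i\ge1-\epsilon_0 .
$$
Finding one is PPAD-hard for some constant $\epsilon_0>0$ [15, Theorem 4.7].

Let $\phi$ equal 1 to the left of $\tau-\epsilon_0/2$, equal 0 to the right of $\tau+\epsilon_0/2$, and be linear in between. It suffices to find $t\in\mathbb R^n$ with
$$
\Big|t_i-\sum_{j\in\mathcal N_i}\phi(t_j)\Big|\le\epsilon_0/2\quad\text{for all }i, \tag{19}
$$
because $p_i=\phi(t_i)$ is then an $\epsilon_0$-equilibrium.

Below, $O(\cdot)$ hides factors that are polynomial in $n$ and independent of $\epsilon$. The rational $\epsilon$ is a sufficiently small inverse polynomial in $n$.

*Step 1: target functions.* For $j\ne i$, put $g_{ij}=0$ if $j\notin\mathcal N_i$. For $j\in\mathcal N_i$, define $g_{ij}\ge0$ by
$$
\frac{i^2g_{ij}(t)^2}{j^2-i^2}=\phi(t)-\mathbf 1_{\{j<i\}}. \tag{20}
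$$
The signs of the two sides are compatible, so this is possible. Define $h_i$ by
$$
2i\,h_i(t)=\mathbf 1_{\{i\in\mathcal N_i\}}\phi(t)+\#\{j\in\mathcal N_i:j<i\}+\sum_{j\ne i}\frac{i^2g_{ji}(t)^2}{j^2-i^2}. \tag{21}
$$
All these functions are $O(1)$ on $\mathbb R$.

Let $\chi_j(\mu)$ be the piecewise linear cutoff that equals 1 for $|\mu-j^2|\le\frac14$ and 0 for $|\mu-j^2|\ge\frac12$. For $\mu\ge0$, set
$$
f_{ij}(\mu)=\epsilon\,\chi_j(\mu)\,g_{ij}\Big(\frac{\mu-j^2}{\epsilon^2}\Big)\quad(j\ne i),\qquad 
f_{ii}(\mu)=\epsilon^2\chi_i(\mu)\,h_i\Big(\frac{\mu-i^2}{\epsilon^2}\Big).
$$

*Step 2: the plant.* Regard $f_{ij}$ as a function of $r=1/(1+\mu)\in[0,1]$, with value 0 at $r=0$. It is Hölder continuous with exponent $\frac12$ and constant $\mathrm{poly}(n,1/\epsilon)$. Its Bernstein polynomial of a suitable degree $b=\mathrm{poly}(n,1/\epsilon)$, with the sample values rounded to rationals, approximates it uniformly within $\epsilon^3$. Call this polynomial $\pi_{ij}$.

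Choose distinct positive $\delta_1,\dots,\delta_{b+1}$ of polynomial bit length, each the square of a rational, with $\sum_a\delta_a\le\epsilon^3$. Partial fractions give rationals $c_{ija}$, computable in polynomial time, such that
$$
\sum_{a=1}^{b+1}\frac{c_{ija}}{2+\delta_a+\delta_ar}
=\frac{\pi_{ij}(r)}{\prod_a\big(1+\delta_a(1+r)/2\big)}=f_{ij}(\mu)+O(\epsilon^3) \tag{22}
$$
uniformly in $\mu\ge0$.

Build a layered plant with $q=n$ as follows.

- For the first $n$ coordinates of $\eta$, the rows of $E$ form the identity, the entries of $\Delta$ vanish, and $C_0=2\operatorname{diag}(1,\dots,n)$.
- The remaining coordinates are indexed by pairs $(j,a)$. For such a pair, the row of $E$ is $\mathbf e_j'$, the entry of $\Delta$ is $\delta_a$, and $C_{i,(j,a)}=c_{ija}$.

All data have polynomial bit length.

In case (i), take $N=1$. Then $\|Z\|^2=\operatorname{tr}D_0\le\operatorname{tr}\Sigma$, so we can choose the tolerance to ensure $\|C\|\,\|\mathcal EZ\|\le\epsilon^3$. In case (ii), consider the exact stabilizing solution being approximated, for which $\mathcal E=0$.

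Put $X=Y'Y$. Solving (15) row by row and using (22), we find that row $i$ of $Y$ is
$$
Y_i=i\,\mathbf e_i'+\sum_{j=1}^n\mathbf e_j'f_{ij}(X)+O(\epsilon^3). \tag{23}
$$
The error is measured in the Euclidean norm, and its bound does not depend on the state dimension.

*Step 3: every solution solves the game.* By (23), $Y=Y^\ast+O(\epsilon)$, where $Y^\ast=\operatorname{diag}(1,\dots,n)\,\iota$. Hence $X$ has exactly $n$ nonzero eigenvalues $\mu_j=j^2+O(\epsilon)$. These are well separated, so they have unit eigenvectors $z_j=\mathbf e_j+O(\epsilon)$. In particular, $(z_j)_j=1+O(\epsilon^2)$.

Define
$$
t_j=(\mu_j-j^2)/\epsilon^2,
$$
and abbreviate $g_{ij}=g_{ij}(t_j)$ and $h_i=h_i(t_i)$. The function $f_{ij}$ vanishes at every eigenvalue of $X$ other than $\mu_j$. Thus (23) becomes
$$
Y_i=i\,\mathbf e_i'+\epsilon\sum_{j\ne i}g_{ij}z_j'+\epsilon^2h_iz_i'+O(\epsilon^3). \tag{24}
$$
The columns of $Y$ after the first $n$ therefore have total norm $O(\epsilon^2)$. Since $\mu_iz_i=Y'Yz_i$, the same holds for the entries of $z_i$ after the first $n$.

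For $j\le n$ with $j\ne i$, write $(z_i)_j=\epsilon a_{ji}$. Orthonormality of the $z_i$ gives
$$
a_{ij}+a_{ji}=O(\epsilon),\qquad (z_i)_i^2=1-\epsilon^2\sum_{j\ne i}a_{ji}^2+O(\epsilon^4).
$$
From (24),
$$
(Yz_i)_i=i(z_i)_i+\epsilon^2h_i+O(\epsilon^3),\qquad (Yz_i)_j=\epsilon(ja_{ji}+g_{ji})+O(\epsilon^3).
$$
The vectors $Yz_i$ and $Yz_j$ are orthogonal. At order $\epsilon$, this says
$$
(j^2-i^2)a_{ji}=-(ig_{ij}+jg_{ji})+O(\epsilon).
$$
Expanding $\mu_i=\|Yz_i\|^2$ now yields
$$
\begin{aligned}
t_i&=2ih_i+\sum_{j\ne i}\big[(ja_{ji}+g_{ji})^2-i^2a_{ji}^2\big]+O(\epsilon)\\
&=2ih_i+\sum_{j\ne i}\frac{i^2(g_{ij}^2-g_{ji}^2)}{j^2-i^2}+O(\epsilon)\\
&=\sum_{j\in\mathcal N_i}\phi(t_j)+O(\epsilon),
\end{aligned}
$$
where the last line uses (20) and (21).

The $\mu_i$ are the eigenvalues of $YY'=H^2\Sigma^2H^{2\prime}-\frac12I$. In case (i), this matrix is computed exactly from the gains. In case (ii), the choice $\mathrm{tol}=\epsilon^3/\|C\|^2$ determines it within $\epsilon^3$. In both cases we can compute the $t_i$ within $O(\epsilon)$ in polynomial time. Since $\phi$ is Lipschitz, the computed values satisfy (19).

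*Step 4: invertibility.* By (14), $\Lambda=(2I+2\Delta)(I-\Psi C)$, where
$$
\Psi=(2I+2\Delta)^{-1}\Delta MY'(I+YY')^{-1}.
$$
At an exact solution, $\Lambda M=E\iota$. Combining this with (22) at $\mu=0$ gives
$$
Y-C\Psi Y=C(2I+2\Delta)^{-1}E\iota=Y^\ast+O(\epsilon^3).
$$
Thus $C\Psi Y=O(\epsilon)$. The matrix $Y$ has a right inverse of norm $O(1)$, so $C\Psi=O(\epsilon)$. Hence $\det(I-\Psi C)=\det(I-C\Psi)\ne0$. In case (i), the remaining matrix is $\Lambda_1=2I$. ∎

## Appendix C: Proof of Theorem 3

Under the static controller, $x_{k+1}=\omega_k-av^2_k$. Its cost per step is
$$
(1+a^2\sigma)+a^2(1+a^2\sigma+\sigma)=O(\sigma).
$$

The algebraic equations are invariant under $(a,\Gamma)\mapsto(-a,-\Gamma)$, so assume $a>1$ and $\sigma\ge1$. Consider a stabilizing solution, which exists by Theorem 1. Put $\beta=a-\Gamma$, and note that $T=\sigma/(\Sigma^2+\sigma)\in(0,1)$.

Equations (6) and (7) give $S=1+aR^1\Gamma$. Eliminating $S$ from (7), and rearranging (5), we obtain
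$$
R^1\Gamma(1-a\beta T)=\beta\,[P(1-T)+T], \tag{25}
$$
$$
\Sigma^2(1-\beta^2T)=1+(a^2-\beta^2)\tilde\Sigma^1. \tag{26}
$$
Here $P\ge1$ and $0<\tilde\Sigma^1\le1$.

Choose $0<\gamma\le(a-1)/2$ such that $|\Gamma|\le\gamma$ implies $|a^2-\beta^2|\le\frac12$. Suppose that $|\Gamma|\le\gamma$. Then $\beta\ge(a+1)/2>1$, and the right side of (26) lies in $[\frac12,\frac32]$.

Hence $\vartheta:=1-\beta^2T$ is positive, which means that $\Sigma^2>(\beta^2-1)\sigma$. Equation (26) now gives $\vartheta=O(1/\sigma)$. In particular, $\beta T=(1-\vartheta)/\beta$ is bounded away from zero for large $\sigma$.

The left side of (25) is therefore
$$
R^1\Gamma(\vartheta-\Gamma\beta T)\le\frac{R^1\vartheta^2}{4\beta T}=O(\sigma^{-1/2}),
$$
whereas the right side is at least $\beta>1$. This is impossible for large $\sigma$. Thus $|\Gamma|>\gamma$.

Finally, $h=1/\Sigma^1+1/\sigma\le2$, so Lemma 1 gives $D\ge1/(h(h+1))\ge\frac16$. By Lemma 2,
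$$
J\ge R^1|\Gamma|^2D\ge\frac{\gamma^2}{6}\,\sigma^{3/2}.
$$
∎
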